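# One-step splitting iterations with three or more terms have worst-case rate of Chebyshev order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PPS iteration splits a matrix into two positive semidefinite terms and solves with each in turn. If the terms are Hermitian with spectra in $[\mu,L]$ and $\kappa=L/\mu$, a suitable shift gives a convergence rate of order $\kappa^{-1/2}$. We show that this gain is lost, in the worst case, as soon as there is a third term. We consider all stationary iterations $u\mapsto u+F(b-Au)$ in which $F$ is a linear combination of products of at most $N-1$ arbitrary functions of the individual terms. For every $m\ge3$ and $\kappa\ge4$ we construct one system with $m$ real symmetric terms, with spectra in $[\mu,L]$, on which every such iteration has spectral radius at least $1-320N^2/(\kappa-1)$, however it is tuned. We then show that the best worst-case rate is within an absolute constant of that of a Chebyshev cycle of degree $N$, which uses no solves. The lower bound also holds for two Hermitian terms and one skew-Hermitian term. Consistent time integrators of the same form have worst-case stability intervals of length $O(N^2)$. For three Hermitian terms the bound fails if two of them commute. Multistep and Krylov methods are not covered.

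## 1. Introduction

We study stationary iterations for the linear system

$$Au=b,\qquad A=P_1+\dots+P_m\in\mathbb C^{n\times n}, \tag{1.1}$$

where $A$ is nonsingular and every term $P_j$ is positive semidefinite (PSD). As in [1], this means that $P_j+P_j^*$ has no negative eigenvalue. Shifted systems with a single term are assumed to be cheap.

For $m=2$, Masoudi and Salkuyeh [1] analyze the positive semidefinite and positive semidefinite splitting (PPS) method

$$\begin{cases}(\Sigma+P_1)u^{k+1/2}=(\Sigma-P_2)u^k+b,\\ (\Sigma+P_2)u^{k+1}=(\Sigma-P_1)u^{k+1/2}+b,\end{cases} \tag{1.2}$$

with a Hermitian positive definite (HPD) shift $\Sigma$. It contains the Peaceman–Rachford method [2], the Hermitian and skew-Hermitian splitting (HSS) method [3] and the generalized HSS (GHSS) method [4]. Suppose that both terms are Hermitian with spectra in $[\mu,L]$, where $0<\mu<L$. Then $\Sigma=\sqrt{\mu L}\,I$ gives a convergence factor of at most $q^2$, where

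$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac L\mu .$$

No commutativity is needed. Two solves per step thus replace the rate $1/\kappa$ of Richardson's iteration by $1/\sqrt\kappa$.

Two terms are often too few. In [1, Section 5], a matrix with three natural PSD parts is treated by merging two of them, which can make one subsystem harder. Three parts also arise when a problem in three space dimensions is split by direction [5, 6]. One would like an iteration that handles the parts separately and keeps the speed of (1.2), perhaps by using more solves or better parameters.

Earlier negative results do not decide whether such an iteration exists. Stability limitations of particular factorized schemes are studied in [7, 8]. The closest general result is due to Ryu [9]: no one-vector iteration built only from resolvents encodes the zeros of every sum of three maximal monotone operators. Malitsky and Tam [10] and Morin, Banert and Giselsson [11] determine the storage needed for $m$ operators when each is evaluated once per step. These theorems concern the existence of a method. For (1.1) the residual is available, so one-vector methods do exist, and the issue is their speed. Lower bounds on speed are known for stationary methods with scalar or diagonal preconditioning [12]. When solves with the terms are allowed, the oracle bound of [13] is of order $\sqrt\kappa$ iterations, and it does not distinguish two terms from three.

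We determine, up to an absolute constant, the best worst-case rate of a stationary one-step iteration with $N$ stages and $m\ge3$ Hermitian terms. It is the rate of a Chebyshev polynomial of degree $N$ in $A$, which is of order $N^2/\kappa$ for $N\le\sqrt\kappa$. For a bounded number of solves, the worst-case iteration count therefore jumps from order $\sqrt\kappa$ to order $\kappa$ between two and three terms. The bound of order $N^2/\kappa$ holds for all these methods on a single system, so tuning the parameters to the system does not help. We have not optimized the constants.

The proof writes traces of the iteration matrix as bounded polynomials of low degree and applies Markov's inequality. This idea comes from the polynomial method in complexity theory [14, 15]. The new step is an identity among the eigenvalues at four nearby parameter values outside the admissible range.

We write $\rho(\cdot)$, $\sigma(\cdot)$ and $\operatorname{null}(\cdot)$ for the spectral radius, spectrum and null space. The vector of ones is $\mathbf 1$, the unit vectors are $e_j$, and $T_N$ is the Chebyshev polynomial of degree $N$. For vectors and matrices, $\|\cdot\|$ is the Euclidean norm. For a polynomial, it is the maximum modulus on $[0,1]$.

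Section 2 defines the class of methods, and Section 3 proves the main results. Section 4 treats the choice of the shift and of the time step, and Section 5 the choice of the terms. Examples follow in Section 6 and open questions in Section 7.

## 2. The $N$-stage splitting methods

A shift $\Sigma=\alpha Q$ with $Q$ HPD reduces to $\alpha I$ when each $P_j$ is replaced by $Q^{-1/2}P_jQ^{-1/2}$. We therefore take $Q=I$ and return to its choice in Section 4. The method (1.2) then reads

$$u^{k+1}=u^k+2\alpha(\alpha I+P_2)^{-1}(\alpha I+P_1)^{-1}(b-Au^k).$$

We allow a much more general matrix in front of the residual.

**Definition 2.1.** A *word of length* $l$ is a product $\varphi_1(P_{j_1})\cdots\varphi_l(P_{j_l})$, where the $\varphi_i$ are arbitrary complex-valued functions. The empty word is $I$. An *$N$-stage method* is an iteration

$$u^{k+1}=u^k+F(b-Au^k), \tag{2.1}$$

where $F=F(P_1,\dots,P_m)$ is a finite linear combination of words of length at most $N-1$. Its iteration matrix is $\Gamma=I-FA$.

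The residual counts as one stage. All terms in our lower bounds are normal, so arbitrary functions of them are defined by the spectral theorem.

**Remark 2.2.** The definition includes the following methods.

1. Any fixed procedure that starts from the residual and uses linear combinations and $N-1$ shifted solves or products with single terms or their adjoints. The shifts may differ and may be complex. The PPS method, relaxed or not, has three stages.
2. Procedures that use exponentials of single terms, or fixed polynomial approximations of the solves.
3. Cyclic choices of parameters, since $k$ successive $N$-stage steps form one $kN$-stage step.
4. Every iteration with $\Gamma=p(A)$, where $\deg p\le N$ and $p(0)=1$.

Let $\mathcal S_m(\mu,L)$ be the set of $m$-tuples of Hermitian matrices, of any common order, with spectra in $[\mu,L]$. The best worst-case convergence factor is

$$\rho_m(N,\kappa)=\inf_F\ \sup_{\mathcal S_m(\mu,L)}\rho(I-FA),$$

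where the infimum runs over all $N$-stage methods. Since $\sigma(A)\subseteq[m\mu,mL]$, the Chebyshev cycle of degree $N$ gives

$$\rho_m(N,\kappa)\le c_N:=1\Big/T_N\!\left(\frac{\kappa+1}{\kappa-1}\right). \tag{2.2}$$

For fixed $N$ and large $\kappa$ we have $1-c_N\sim2N^2/\kappa$. With two terms one can do far better, because $\rho_2(3,\kappa)\le q^2$ and $1-q^2\sim4/\sqrt\kappa$. We prove that for $m\ge3$ and $\kappa\ge4$,

$$c_N^{360}\le\rho_m(N,\kappa)\le c_N .$$

## 3. Convergence of the $N$-stage methods

We need three classical inequalities.

**Lemma 3.1.** *Let $p$ be a complex polynomial of degree at most $\nu$, where $\nu\ge1$.*

(a) $\|p'\|\le2\nu^2\|p\|$.

(b) *For $\eta>0$,* $|p(-\eta)|\le T_\nu(1+2\eta)\|p\|\le e^{2\nu\sqrt\eta}\|p\|$.

(c) *Let $x_j=\frac12\big(1+\cos\frac{(2j-1)\pi}{2M}\big)$ for $j=1,\dots,M$. If $M\ge4\nu$, then $\|p\|\le1.1\max_j|p(x_j)|$.*

*Proof.* Parts (a) and (b) are the inequalities of Markov and Chebyshev [16]. They pass to complex $p$ by applying them to $\operatorname{Re}(\zeta p)$ with $|\zeta|=1$.

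Part (c) is a weak form of an inequality of Ehlich and Zeller [17]. Choose $|\zeta|=1$ so that $g(\vartheta)=\operatorname{Re}\big(\zeta p(\frac{1+\cos\vartheta}2)\big)$ attains the value $\|p\|$. Bernstein's inequality gives $|g''|\le\nu^2\|p\|$. The maximum point lies within $\pi/(2M)$ of an angle that corresponds to a node. At that angle $g\ge(1-\pi^2/128)\|p\|\ge\|p\|/1.1$. ∎

Next we define test splittings of order four. For $(x,z)\in(0,1)^2$ put $s=(x,x,z)^T$. In $\mathbb R^4$, with basis $e_0,\dots,e_3$, let

$$v_j=\sqrt{1-s_j}\,e_0-\sqrt{s_j}\,e_j,\qquad E_j=v_jv_j^T,\qquad j=1,2,3. \tag{3.1}$$

Each $E_j$ is an orthogonal projector. We use two types of splitting.

- **Type H** ($m\ge3$). Let $r=\lfloor m/3\rfloor$. For each $j=1,2,3$, a fixed group of $r$ terms equals $\mu I+(L-\mu)E_j$. The remaining terms equal $\mu I$. This tuple belongs to $\mathcal S_m(\mu,L)$.
- **Type S** ($m=3$). Let $P_j=\mu I+(L-\mu)E_j$ for $j=1,2$, and let $P_3=\mathrm i(L-\mu)E_3$, which is skew-Hermitian.

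In both cases

$$A=c\,(\eta I+E_1+E_2+\omega E_3),\qquad c>0,\quad|\omega|=1,\quad0<\eta\le\frac5{\kappa-1}. \tag{3.2}$$

For type H we have $\omega=1$ and $\eta=m/(r(\kappa-1))$. For type S we have $\omega=\mathrm i$ and $\eta=2/(\kappa-1)$.

Put $\eta'=\eta/\omega$. For all complex $x$ and $z$ define the $3\times3$ matrices

$$G=(\mathbf 1-s)\mathbf 1^T+\operatorname{diag}(x,x,z),\qquad G'=G+\operatorname{diag}(\eta,\eta,\eta').$$

**Lemma 3.2.** *Fix a type and an $N$-stage method. There are a number $\theta$ and a $3\times3$ matrix $\hat\Gamma(x,z)$, whose entries are polynomials of total degree at most $N$, with the following properties.*

(a) *For $(x,z)\in(0,1)^2$, the iteration matrix of the test splitting is similar to $\hat\Gamma(x,z)\oplus(\theta)$.*

(b) *For all $(x,z)\in\mathbb C^2$,*
$$\operatorname{null}(G)\subseteq\operatorname{null}(\hat\Gamma-\theta I),\qquad\operatorname{null}(G')\subseteq\operatorname{null}(\hat\Gamma-I).$$

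*Proof.* The eigenvalues of the terms do not depend on $(x,z)$. Every function of a term therefore equals $aI+a'E_j$, with $a$ and $a'$ independent of $(x,z)$. Hence $F=f(E_1,E_2,E_3)$ for a fixed noncommutative polynomial $f$ of degree at most $N-1$.

The vectors $w_j=v_j/\sqrt{1-s_j}$ are linearly independent. All $E_j$ vanish on their one-dimensional orthogonal complement, where $\Gamma$ acts as

$$\theta=1-c\,\eta\,f(0,0,0).$$

Moreover, $E_jw_j=w_j$ and $E_jw_k=(1-s_j)w_j$ for $k\ne j$. In the basis $w_1,w_2,w_3$, the matrix of $E_j$ is thus $\Pi_j=e_je_j^TG$, which is affine in $(x,z)$. For all complex $x$ and $z$ define

$$\hat A=c(\eta I+\Pi_1+\Pi_2+\omega\Pi_3)=c\operatorname{diag}(1,1,\omega)\,G',\qquad\hat\Gamma=I-f(\Pi_1,\Pi_2,\Pi_3)\hat A.$$

This proves (a) and the degree bound. If $Gy=0$, then $\Pi_jy=0$ for all $j$, so $\hat\Gamma y=\theta y$. If $G'y=0$, then $\hat Ay=0$, so $\hat\Gamma y=y$. ∎

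Let $t_k(x,z)=\operatorname{tr}\hat\Gamma(x,z)^k$. This is a polynomial of total degree at most $kN$. The next theorem shows that bounds on $t_1$ and $t_2$ alone force $\theta$ to be close to $1$.

**Theorem 3.3.** *Suppose that $|t_1|\le4$ and $|t_2|\le4$ on $[0,1]^2$, and that $N^2\eta\le1/40$. Then*

$$|1-\theta|\le64N^2\eta .$$

*Proof.* We may assume $\theta\ne1$. Put $h=2N^2\eta\le1/20$, and consider the points

$$X_0=(0,0),\quad X_1=\Big(-\eta,\frac{\eta}{2+2\eta}\Big),\quad X_2=\Big(0,-\eta'-\frac\eta2-\frac{\eta\eta'}2\Big),\quad X_3=(-\eta,-\eta').$$

For a function $g$ write $\Delta g=g(X_0)-g(X_1)-g(X_2)+g(X_3)$.

*Step 1: the eigenvalues at the four points.* The determinant formula for a rank-one update gives

$$\det G=x(x+2z-2xz),\qquad\det G'\big|_{x=0}=\eta\,(2z+2\eta'+\eta+\eta\eta').$$

So $G$ is singular at $X_1$ and $X_2$, and $G'$ is singular at $X_2$. For $x=-\eta$ we have

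$$G'=(\mathbf 1-s)\mathbf 1^T+\operatorname{diag}(0,0,z+\eta').$$

So $G'$ is singular at $X_1$ and has rank one at $X_3$. Finally, $G$ has rank one at $X_0$.

By Lemma 3.2(b), there are numbers $\beta_0,\dots,\beta_3$ such that the eigenvalues of $\hat\Gamma$, with multiplicity, are as follows.

| Point | $X_0$ | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|---|
| Eigenvalues | $\theta,\theta,\beta_0$ | $\theta,1,\beta_1$ | $\theta,1,\beta_2$ | $1,1,\beta_3$ |

The eigenvalues $\theta$ and $1$ cancel in $\Delta t_k$, which leaves

$$\Delta t_k=\beta_0^k-\beta_1^k-\beta_2^k+\beta_3^k.$$

Put $\xi_1=\beta_1-\beta_0$ and $\xi_2=\beta_2-\beta_0$. Then $\beta_3-\Delta t_1=\beta_0+\xi_1+\xi_2$. Squaring this relation gives

$$\Delta t_2=2\xi_1\xi_2+(2\beta_3-\Delta t_1)\,\Delta t_1. \tag{3.3}$$

The table also gives

$$t_1(X_j)-t_1(X_0)=1-\theta+\xi_j,\qquad j=1,2. \tag{3.4}$$

*Step 2: estimates for the traces.* Repeated use of Lemma 3.1(a) in each variable yields

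$$|\partial_x^i\partial_z^jt_k(0,0)|\le4(2k^2N^2)^{i+j},\qquad k=1,2.$$

Each of the four points satisfies $|x|+|z|\le2\eta$. At such a point, the homogeneous part of $t_k$ of degree $l$ has modulus at most $4(2k^2h)^l/l!$.

We have $2k^2h\le0.4$, and $e^a-1-a\le0.6a^2$ for $0\le a\le0.4$. The parts of degree at least two therefore contribute at most $9.6k^4h^2$ at each point. In particular,

$$|t_1(X_j)-t_1(X_0)|\le8h+9.6h^2\le9h,\qquad j=1,2,3. \tag{3.5}$$

The four points almost form a parallelogram:

$$X_0-X_1-X_2+X_3=\Big(0,\ \frac{\eta^2}{2+2\eta}+\frac{\eta\eta'}2\Big).$$

The second coordinate has modulus at most $\eta^2$. Hence the affine part of $t_k$ contributes at most $8k^2N^2\eta^2\le2k^2h^2$ to $\Delta t_k$. Adding the higher-order parts at $X_1$, $X_2$ and $X_3$, we obtain

$$|\Delta t_k|\le31k^4h^2,\qquad k=1,2. \tag{3.6}$$

*Step 3: conclusion.* Since $\beta_3=t_1(X_3)-2$, (3.5) gives $|\beta_3|\le6+9h\le6.45$. Thus $|2\beta_3-\Delta t_1|\le13$. By (3.3) and (3.6),

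$$2|\xi_1\xi_2|\le496h^2+13\cdot31h^2<900h^2.$$

So $|\xi_j|\le22h$ for at least one $j$. For this $j$, (3.4) and (3.5) give $|1-\theta|\le31h\le64N^2\eta$. ∎

The third term is essential here. It makes $\theta$ a double eigenvalue at $X_0$ and $1$ a double eigenvalue at $X_3$, with only one eigenvalue left over. With two terms both would be simple in a matrix of order two, and nothing would prevent them from exchanging places.

We can now prove the main result.

**Theorem 3.4.** *Let $\kappa=L/\mu\ge4$. In each of the following classes there is one splitting, of order at most $\kappa$, on which*

$$\rho(\Gamma)\ge1-\frac{320N^2}{\kappa-1} \tag{3.7}$$

*for every $N\ge1$ and every $N$-stage method:*

(a) *for any given $m\ge3$, splittings into $m$ real symmetric terms with spectra in $[\mu,L]$;*

(b) *splittings into two real symmetric terms with spectra in $[\mu,L]$ and one skew-Hermitian term of norm at most $L$.*

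*Proof.* Let $M=\lfloor\sqrt\kappa/2\rfloor$, and let $x_1,\dots,x_M\in(0,1)$ be the nodes of Lemma 3.1(c). Take the direct sum of the test splittings at the $M^2$ points $(x_i,x_j)$, using type H for (a) and type S for (b). Its order is $4M^2\le\kappa$, and it does not depend on $N$ or on the method.

Fix an $N$-stage method. We may assume $\rho(\Gamma)\le1$ and $320N^2<\kappa-1$, since otherwise (3.7) is trivial. Then $M\ge8N$, and $N^2\eta<1/64$ by (3.2).

By Lemma 3.2(a), $|t_k(x_i,x_j)|\le3$ for all $i$, $j$ and $k$. The degrees of $t_1$ and $t_2$ are at most $2N\le M/4$. Applying Lemma 3.1(c) in each variable gives $|t_1|,|t_2|\le3\cdot1.1^2<4$ on $[0,1]^2$.

Since $\theta\in\sigma(\Gamma)$, Theorem 3.3 yields

$$\rho(\Gamma)\ge|\theta|\ge1-64N^2\eta\ge1-\frac{320N^2}{\kappa-1}.\qquad∎$$

The bound (3.7) says nothing when $320N^2\ge\kappa-1$. The next theorem covers all $N$.

**Theorem 3.5.** *Let $m\ge3$, $N\ge1$ and $\kappa\ge4$, and put $y=N/\sqrt{\kappa-1}$. Then*

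$$\min\{y,y^2\}\le-\log c_N\le-\log\rho_m(N,\kappa)\le360\min\{y,y^2\}. \tag{3.8}$$

*In particular, $c_N^{360}\le\rho_m(N,\kappa)\le c_N$. Moreover, $\rho_m(N,\kappa)\ge(1-N^2/m)\,c_N$, so $\rho_m(N,\kappa)\to c_N$ as $m\to\infty$.*

*Proof.* We have $1/c_N=\cosh(N\log(1/q))$ and

$$\log(1/q)\ge\frac2{\sqrt\kappa}\ge\frac{\sqrt3}{\sqrt{\kappa-1}}.$$

For $g(y)=\log\cosh(\sqrt3\,y)$, the ratio $g(y)/y$ increases, the ratio $g(y)/y^2$ decreases, and $g(1)>1$. This proves the first inequality in (3.8). The second is (2.2).

For the third, suppose first that $y<1/80$. Theorem 3.4(a) gives

$$-\log\rho_m(N,\kappa)\le-\log(1-320y^2)\le360y^2.$$

Now let $y\ge1/80$, and consider a method with finite worst-case factor $\bar\rho$. Use the test splittings of type H. The polynomial $t_k(x,x)$ has degree at most $kN$ and is bounded by $3\bar\rho^{\,k}$ on $[0,1]$. By Lemma 3.1(b),

$$|t_k(-\eta,-\eta)|\le3\big(\bar\rho\,e^{2N\sqrt\eta}\big)^k\qquad\text{for all }k\ge1.$$

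The matrix $\hat\Gamma(-\eta,-\eta)$ has the eigenvalue $1$. Every square matrix $Y$ satisfies $\limsup_k|\operatorname{tr}Y^k|^{1/k}=\rho(Y)$. Hence

$$-\log\bar\rho\le2N\sqrt\eta\le2\sqrt5\,y\le360\min\{y,y^2\}.$$

For the last assertion we use symmetrization [14]. Take scalar terms $P_j=\mu+(L-\mu)\varepsilon_j$ with $\varepsilon\in\{0,1\}^m$. Then $F$ is a multilinear polynomial in $\varepsilon$ of degree at most $N-1$. Its mean over all $\varepsilon$ with exactly $l$ ones is a polynomial in $l$ of degree at most $N-1$. For these $\varepsilon$,

$$A=m(L-\mu)\Big(\frac lm+\frac1{\kappa-1}\Big).$$

The mean of $\Gamma$ is therefore $p(l/m)$, where $\deg p\le N$ and $p(-1/(\kappa-1))=1$. Lemma 3.1(b) gives $\|p\|\ge c_N$. Since $|p(l/m)|\le\bar\rho$ for $l=0,\dots,m$, Lemma 3.1(a) gives $\|p\|\le\bar\rho+(N^2/m)\|p\|$. The assertion follows. ∎

**Remark 3.6.** Theorem 3.5 remains true for the larger class of Hermitian PSD terms with $\sigma(A)\subseteq[m\mu,mL]$. This class contains $\mathcal S_m(\mu,L)$, and (2.2) uses only the spectrum of $A$. Thus $\kappa$ may also be read as a bound on the condition number of $A$.

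## 4. Choosing the matrix $\Sigma$

In Theorem 3.4 the system is fixed before the method. The theorem therefore covers every rule for choosing scalar shifts and relaxation parameters. This includes the Frobenius-norm rule of [1, Section 4] and exact minimization of the spectral radius.

Another choice tested in [1] is $\Sigma=\alpha Q$, where $Q$ is the diagonal of the Hermitian part of $A$. This does not avoid the bound either.

**Corollary 4.1.** *If complex Hermitian terms and order up to $\kappa^2$ are allowed, the splittings of Theorem 3.4 can be chosen so that every term has constant diagonal. Then (3.7) also holds after scaling by the diagonal of $\frac12(A+A^*)$ or of any HPD term.*

*Proof.* Let $n$ be the order in Theorem 3.4. Replace each $P_j$ by the map $Y\mapsto P_jY$ on $\mathbb C^{n\times n}$. This is a direct sum of $n$ copies of the splitting, so no spectral radius changes.

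Choose $n^2$ unitary matrices $U_k$ that are orthogonal in the Frobenius inner product. One may take the products of a power of the cyclic shift with a power of the diagonal matrix of $n$th roots of unity. In the orthonormal basis $U_k/\sqrt n$, every diagonal entry of the new term is

$$\frac1n\operatorname{tr}(U_k^*P_jU_k)=\frac1n\operatorname{tr}P_j.$$

The scalings in question are therefore multiples of $I$. ∎

Theorem 3.3 also limits how small the shift of a fixed method can be. With $\Sigma=\alpha I$ and $\tau=1/\alpha$, such a method takes the form

$$u^{k+1}=u^k+\tau F(\tau P_1,\dots,\tau P_m)(b-Au^k). \tag{4.1}$$

If $F(0,\dots,0)=1$, this is a consistent one-step integrator for $u'=b-Au$ that preserves the steady state. The Douglas scheme and the approximately factorized $\theta$-methods have this form [5, 7].

**Corollary 4.2.** *Let $m\ge3$. Let $F$ define an $N$-stage method whose functions are continuous at $0$, with $F(0,\dots,0)=1$. Suppose that the iteration matrix of (4.1) has spectral radius at most $1$ for all real symmetric positive definite terms of order four with $\tau\|P_j\|\le\ell$. Then*

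$$m\ell\le320N^2.$$

*Proof.* By scaling, take $\tau=1$. Use the test splittings of type H with $L=\ell$ and small $\mu>0$. The hypothesis and continuity give $|t_1|,|t_2|\le3$ on $[0,1]^2$. Here

$$\eta=\frac{m\mu}{r(\ell-\mu)},\qquad1-\theta=m\mu F(\mu,\dots,\mu).$$

For small $\mu$, Theorem 3.3 gives $r(\ell-\mu)\,|F(\mu,\dots,\mu)|\le64N^2$. Let $\mu\to0$ and use $m\le5r$. ∎

The explicit Chebyshev integrator $\Gamma=T_N(I-\tau A/N^2)$ is stable for $m\ell=2N^2$ [18, Chapter V]. In the worst case, implicit solves with the terms thus enlarge the stability interval by at most an absolute factor. The same holds if their exact exponentials are used.

## 5. Choosing matrices $P_1,\dots,P_m$

The results above bear on three ways of treating a matrix with three parts.

**(i) Merging two parts.** Let $A=H_1+H_2+S$, where $H_1$ and $H_2$ are Hermitian with spectra in $[\mu,L]$ and $S$ is skew-Hermitian. In [4] and [1, Section 5] one sets $P_1=H_1$ and $P_2=H_2+S$. With $\Sigma=\sqrt{\mu L}\,I$, the bound of [1, Section 3] gives $\rho(\Gamma)\le q$. By Theorem 3.4(b), no method with a bounded number of stages can guarantee a rate of this order while keeping the three parts separate.

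**(ii) Storing a second vector.** For Hermitian terms, the second-order Richardson iteration has convergence factor $q$ [19]. The restriction to one-step methods in Theorems 3.4 and 3.5 is therefore necessary.

**(iii) Making two parts commute.** In the test splittings no two of $E_1,E_2,E_3$ commute. This is also necessary, as the three-factor scheme of Douglas [5] shows.

**Proposition 5.1.** *Let $P_1$ and $P_2$ be commuting Hermitian matrices with spectra in $[\mu,L]$, and let $P_3$ be any PSD matrix. The four-stage method*

$$F=2\alpha^2(\alpha I+P_1)^{-1}(\alpha I+P_2)^{-1}(\alpha I+P_3)^{-1} \tag{5.1}$$

*converges for every $\alpha>0$. For $\alpha=\mu^{1/3}L^{2/3}$ it satisfies $\rho(\Gamma)^2\le1-\frac12\kappa^{-2/3}$.*

*Proof.* Divide all terms by $\alpha$, so that the shift is $I$. Put

$$R=P_1+P_2,\qquad W=(I+R)(I+P_1)^{-1}(I+P_2)^{-1},\qquad C(P)=(I-P)(I+P)^{-1}.$$

The matrix $W$ is HPD, commutes with $R$, and satisfies $W^{-1}\succeq I$. Since $2A=(I+P_3)(I+R)-(I-P_3)(I-R)$, we have

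$$(I+R)\,\Gamma\,(I+R)^{-1}=I-2WY,\qquad Y=\tfrac12\big(I-C(P_3)C(R)\big).$$

Because $P_3$ is PSD, $\|C(P_3)\|\le1$. Hence every vector $g$ satisfies

$$\operatorname{Re}g^*Yg-\|Yg\|^2=\tfrac14\big(\|g\|^2-\|C(P_3)C(R)g\|^2\big)\ge g^*R(I+R)^{-2}g.$$

Let $WYg=\lambda g$ with $g\ne0$. Then $Yg=\lambda W^{-1}g$, so the left side is at most $(\operatorname{Re}\lambda-|\lambda|^2)\,g^*W^{-1}g$. Diagonalizing $P_1$ and $P_2$ together gives

$$\operatorname{Re}\lambda-|\lambda|^2\ge\gamma:=\min\frac{p_1+p_2}{(1+p_1+p_2)(1+p_1)(1+p_2)}>0,$$

where the minimum runs over their joint eigenvalues $(p_1,p_2)$. Thus $|1-2\lambda|^2\le1-4\gamma<1$.

With $p=\max\{p_1,p_2\}$, the fraction is at least $p/(1+p)^3\ge\frac18\min\{p,p^{-2}\}$. For the stated $\alpha$ we have $\kappa^{-2/3}\le p\le\kappa^{1/3}$, so $\gamma\ge\frac18\kappa^{-2/3}$. ∎

## 6. Examples

**Example 6.1.** The test splittings of type H with $m=3$ come from a diffusion problem. Let

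$$Q=\operatorname{diag}\Big(1,\frac{1-s_1}{s_1},\frac{1-s_2}{s_2},\frac{1-s_3}{s_3}\Big).$$

By (3.1),

$$Q^{1/2}P_jQ^{1/2}=\mu Q+(L-\mu)(1-s_j)(e_0-e_j)(e_0-e_j)^T.$$

Regard the index $0$ as a cell of a three-dimensional grid and the index $j$ as its neighbor in direction $j$. These matrices are then the three directional parts of a finite volume discretization of

$$-\nabla\cdot(a\nabla u)+3\mu\varrho u.$$

The density $\varrho$ is given by $Q$, and the conductivity $a$ vanishes on all other faces. The direct sum in Theorem 3.4 places such groups of cells side by side.

Theorem 3.4(a) and Corollary 4.2 therefore apply to alternating direction splittings in three dimensions with $\Sigma=\alpha Q$. The coefficients here are rough, and we make no claim for smooth ones.

**Example 6.2.** The obstruction can be seen directly in the scheme (5.1). Take unit vectors $v_1,v_2,v_3\in\mathbb R^3$ with $v_i^Tv_j=\frac12$ for $i\ne j$. Put $E_j=v_jv_j^T$ and $P_j=tE_j$ with $t>0$. The matrix $A$ has eigenvalues $t/2$, $t/2$ and $2t$, so its condition number is $4$.

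Let $\alpha=1$ and $\gamma=t/(1+t)$. Then $J_j=(I+P_j)^{-1}=I-\gamma E_j$, and

$$\operatorname{tr}(J_1J_2J_3E_j)=(1-\gamma)\Big(1-\frac\gamma2+\frac{\gamma^2}8\Big)\ge0,\qquad j=1,3,$$

$$\operatorname{tr}(J_1J_2J_3E_2)=1-\frac{3\gamma}2+\frac{5\gamma^2}8-\frac{\gamma^3}{16}\ge\frac1{16}.$$

Hence $\operatorname{tr}\Gamma\le3-t/8$, and $\rho(\Gamma)\ge t/24-1$. The method diverges for $t>48$. The shift must grow in proportion to the norms of the terms, in agreement with Corollary 4.2.

## 7. Conclusion

The PPS method attains the rate $\kappa^{-1/2}$ with one vector, two solves and no commutativity. We have shown that this cannot be extended to three Hermitian terms. For $m\ge3$ and $\kappa\ge4$, the best worst-case rate of an $N$-stage method is of order

$$\min\Big\{\frac{N^2}\kappa,\ \frac N{\sqrt\kappa}\Big\},$$

and a Chebyshev cycle attains this order without any solve. To do better in the worst case one must merge terms, store more vectors, or use further structure such as commutativity.

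Three questions remain open.

- What is the exact value of $\rho_3(N,\kappa)$?
- Does (3.7) persist when an arbitrary diagonal matrix $Q$ may be optimized for the system? Corollary 4.1 covers only the standard diagonal choices.
- What happens when the terms cannot be grouped into two commuting families, although no three are pairwise noncommuting? The first case is five terms whose noncommuting pairs form a cycle.
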